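# Sharp Bounds and Euclidean Maximizers for the Jensen-Tsallis $q$-Difference on Small Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jensen-Tsallis $q$-difference of $m$ distributions on $n$ letters is at most the Tsallis entropy of their weights, and this bound is attained when $n\ge m$. This paper studies how far it can be lowered when $n<m$. For $0<q\le2$, degenerate distributions are optimal. For $q>2$, we show that nondegenerate distributions can shrink the gap to the bound by a factor of at most $(2^q-2)/q$, and that this constant is sharp. For equal weights and $q>2$, the maximum is given by the Euclidean algorithm applied to $(m,n)$, up to an explicit error that is small when $m/n$ is large. If $q>3$ and $m/n$ exceeds an explicit constant depending on $q$, the equal-weight maximizer is unique up to relabeling, and its nonzero probabilities are the normalized Euclidean remainders, up to a relative error that is uniform in $n$. For $2<q\le3$, this description fails even up to constant factors.

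## I. Introduction

The Jensen-Shannon divergence of $m$ distributions with weights $\pi$ is a mutual information, so it cannot exceed the Shannon entropy of $\pi$ [1]. Martins, Aguiar, and Figueiredo [2] introduced a nonextensive version, the Jensen-Tsallis $q$-difference (JTqD). It coincides with Furuichi's Tsallis mutual entropy [3] and underlies a family of kernels on measures [4]. They proved that the JTqD is at most the Tsallis entropy $S_q(\pi)$, with equality at disjoint degenerate distributions. Such distributions need $n\ge m$ letters, and the maximum for $n<m$ was left undetermined.

A functional that is convex in each distribution is maximized at degenerate ones. This is why optimal quantizers for mutual information can be taken deterministic (see, *e.g.*, [5]). What remains is to maximize the entropy of a function of a random variable, a problem studied in [6] for the Shannon entropy and in [7] for Rényi entropies. The same reduction applies to the JTqD for $q\le2$. For $q>2$, however, the JTqD is concave in each argument [2], and the reduction fails.

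Fixing the mixture of the distributions turns the problem into one of minimum entropy coupling, which is NP-hard in general [8]. Compton *et al.* [9, Lemma 5.3] showed that an optimal coupling is supported on a forest whose heaviest edge ends at a leaf. For uniform marginals, Loukaki [10] and Etkind and Lev [11] used the Euclidean algorithm to build couplings of smallest support. We show that their arrays also govern the JTqD, where the mixture is free.

The contributions are the following.

- For $q\ge2$ and arbitrary weights, we improve the bound of [2] by a term with an optimal constant (Proposition 3).
- For $q>2$ and equal weights, we give a formula for the maximum, with an explicit error term (Proposition 9).
- For $q>3$, equal weights, and $m/n$ above an explicit constant, we prove that the maximizer is unique up to relabeling, find its exact support, and estimate each probability with a relative error uniform in $n$ (Proposition 10). This estimate has no counterpart for $2<q\le3$ (Proposition 11 and Corollary 12).

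Section II restates the problem in terms of arrays. Section III treats arbitrary weights. Section IV studies Euclidean arrays, and Section V applies them to equal weights. Section VI concludes, and the Appendix proves a scalar inequality.

## II. The Jensen-Tsallis $q$-Difference

### A. Definition and Known Bounds

The Tsallis entropy is $S_q(p)=(1-\sum_jp_j^q)/(q-1)$. The JTqD of $p_1,\dots,p_m\in\Delta^{n-1}$, with positive weights $\pi\in\Delta^{m-1}$, is
$$T_q^\pi(p_1,\dots,p_m)=S_q\Big(\sum_i\pi_ip_i\Big)-\sum_i\pi_i^qS_q(p_i).$$

**Definition 1.** Let $M_q(\pi,n)$ be the maximum of $T_q^\pi$, and let $D_q(\pi,n)$ be its maximum over degenerate distributions. Thus $D_q(\pi,n)$ is the largest Tsallis entropy obtained by merging the weights into at most $n$ groups.

By [2, Proposition 11], $D_q\le M_q\le S_q(\pi)$. For $0<q\le2$, the JTqD is convex in each argument [2, Proposition 12], so $M_q=D_q$. From now on, $q>1$.

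### B. Arrays

For a nonnegative vector $y$, write $|y|=\sum_iy_i$ and $\psi(y)=|y|^q-\sum_iy_i^q$. The function $\psi$ is nonnegative and homogeneous of degree $q$, and merging two coordinates does not increase it. For a concatenation of two vectors,
$$\psi(y,y')=\psi(y)+\psi(y')+\psi(|y|,|y'|).\tag{1}$$
For a scalar $a>0$, the function $b\mapsto\psi(a,b)$ vanishes at $0$, is strictly increasing, and is convex if $q\ge2$.

Consider the array $x_{ij}=\pi_ip_{ij}$, with column sums $L_j$. As in [2], expanding the entropies gives
$$T_q^\pi=S_q(\pi)-\frac{F(x)}{q-1},\qquad F(x):=\sum_jL_j^q-\sum_{i,j}x_{ij}^q.\tag{2}$$
Note that $F$ is the sum of $\psi$ over the columns. We call $x$ *optimal* if it minimizes $F$ among nonnegative arrays with the same row sums.

A *line* is a row or a column. An array is *concentrated* if it maximizes $\sum x_{ij}^q$ among nonnegative arrays with the same line sums. Optimal arrays are concentrated, and so are all their submatrices.

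The support of a concentrated array, seen as a bipartite graph on its lines, is a forest. Indeed, adding and subtracting a small amount alternately around a cycle preserves the line sums. By strict convexity, one of the two directions would increase $\sum x_{ij}^q$.

## III. A Sharp Bound for Arbitrary Weights

### A. Split Rows

A row is *split* if it has at least two positive entries. We first show that a split row weighs less than each column it uses.

**Proposition 2.** *Some optimal array satisfies $\pi_i<L_j$ whenever row $i$ is split and $x_{ij}>0$.*

*Proof.* Take an optimal array with the fewest positive entries. Suppose that row $i$ is split, $x_{ij}>0$, and $L_j\le\pi_i$. Let $y$ be column $j$ without its $i$th entry. For $k\ne j$, put $\theta_k=x_{ik}/(\pi_i-x_{ij})$. Then $\sum_k\theta_k=1$ and $\theta_k|y|\le x_{ik}$.

Move all of row $i$ to column $j$, and move $\theta_ky$ from column $j$ to each column $k\neq j$. This preserves the row sums. If $y^k$ is the old column $k$ without its $i$th entry, then (1) gives
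$$\psi(y^k+\theta_ky)\le\psi(y^k)+\theta_k^q\psi(y)+\psi(|y^k|,\theta_k|y|)\le\psi(y^k,x_{ik})+\theta_k^q\psi(y).$$
So the total cost of the columns $k\ne j$ rises by at most $\psi(y)$. The cost of column $j$ falls from $\psi(y)+\psi(|y|,x_{ij})$ to zero. If $|y|>0$, then $F$ decreases. If $|y|=0$, the new array is optimal and has fewer positive entries. Both cases are contradictions. ∎

### B. The Bound

**Proposition 3.** *For $q\ge2$, all weights $\pi$, and all $n$,*
$$M_q(\pi,n)\le S_q(\pi)-\frac{q}{2^q-2}\,\big[S_q(\pi)-D_q(\pi,n)\big].\tag{3}$$
*For each $q\ge2$, the constant cannot be increased, even for equal weights.*

*Proof.* Put $C_q=(2^q-2)/q$ and take $x$ as in Proposition 2. By (2), it suffices to construct a random array with row sums $\pi_i$, no split rows, and expected cost at most $C_qF(x)$.

We first round one column $j$, by randomized pipage rounding [12], [13]. Start with $y_i=x_{ij}$, and call $y_i$ fractional if $0<y_i<\pi_i$. While two coordinates are fractional, transfer mass between them until one reaches $0$ or its upper limit. Choose the direction at random so that the mean of $y$ is preserved. The sum $|y|=L_j$ does not change, and $\psi$ is concave on vectors of fixed sum, so $E[\psi(y)]$ does not increase.

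At the end, at most one coordinate $y_i$ is fractional. Its row is split in $x$, so $\pi_i<L_j$. Replace it by $\pi_i$ with probability $y_i/\pi_i$, and by $0$ otherwise. Let $z=L_j-y_i$. By (1), this replaces the term $\psi(z,y_i)$ of the cost by a term with mean
$$\frac{y_i}{\pi_i}\psi(z,\pi_i)\le\frac{y_i}{L_j}\psi(z,L_j)\le C_q\,\psi(z,y_i).$$
The first inequality follows from the convexity of $\psi(z,\cdot)$, and the second is proved in the Appendix. The column has now become $(\pi_i\xi_{ij})_i$, where $\xi_{ij}\in\{0,1\}$ and $E[\xi_{ij}]=p_{ij}$. Its expected cost is at most $C_q$ times its original cost.

Next we combine the columns. Each column carries a joint law for the variables $\xi_{ij}$ on its edges in the support forest. Give row $i$ the law that selects exactly one of its edges, with probabilities $p_{ij}$. The laws at the two ends of an edge agree on that edge. Root each tree and sample outwards, conditioning the law at each vertex on the edge to its parent. The result has the prescribed law at every vertex, which proves (3).

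For sharpness, take $m=n+1$ equal weights. The best merging joins two of them, so $(q-1)m^q[S_q(\pi)-D_q]=2^q-2$. Now let $p_1,\dots,p_n$ be disjoint degenerate distributions and let $p_{n+1}$ be uniform. This gives
$$(q-1)m^q\,[S_q(\pi)-M_q]\le n\,\psi(1,1/n),$$
and the right-hand side tends to $q$ as $n\to\infty$. ∎

Since $C_q>1$ for $q>2$, the example shows that degenerate distributions can be suboptimal for every $q>2$. The same example shows that the constant in the following explicit bound is sharp.

**Corollary 4.** *If $q\ge2$, $n<m$, and $\pi_1\ge\dots\ge\pi_m$, then*
$$T_q^\pi\le S_q(\pi)-\frac{q}{2^q-2}\cdot\frac{(\pi_n+\pi_{n+1})^q-\pi_n^q-\pi_{n+1}^q}{q-1}.$$

*Proof.* Any merging into $n$ groups joins two of the $n+1$ largest weights, so its cost is at least $\psi(\pi_n,\pi_{n+1})$. Apply (3). ∎

## IV. Euclidean Arrays

### A. Definition

In this section and the next, $m>n$, the weights form the uniform distribution $U_m$, and $\rho=m/n$. We rescale arrays to have unit row sums. Thus $x_{ij}=p_{ij}$, and (2) becomes
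$$T_q^{U_m}=S_q(U_m)-\frac{F(x)}{(q-1)m^q}.\tag{4}$$

Run the Euclidean algorithm from $r_0=m$ and $r_1=n$:
$$r_{t-1}=a_tr_t+r_{t+1}\quad(1\le t\le N),\qquad r_{N+1}=0.$$
Put $s_t=r_t/n$. Then $s_1=1$, and $s_{t+2}\le s_t/2$. Up to scaling and transposition, the following construction is that of [10], [11].

**Definition 5.** Dismantle an $m\times n$ array in $N$ stages. Stage $t$ starts with a submatrix having $r_{t-1}$ parallel *light* lines, crossed by $r_t$ *heavy* lines. At stage $1$, the rows are light. Stage $t$ has $a_t$ rounds. In each round, the heavy lines are paired with distinct light lines, the crossing of each pair is marked as a *stage-$t$ position*, and the paired light lines are deleted. After the stage, light and heavy lines exchange names. A *Euclidean array* has the entry $s_t$ at each stage-$t$ position, and zeros elsewhere.

By backward induction, the light and heavy lines of a Euclidean array have sums $s_t$ and $s_{t-1}$ at the start of stage $t$. In particular, its rows sum to $1$ and its columns to $\rho$. For $(m,n)=(5,3)$, the rows are the three degenerate distributions, $(\frac23,0,\frac13)$, and $(0,\frac23,\frac13)$.

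Make each deleted line a child of the line it was paired with. To describe the resulting forest, let $\mathcal T_0$ be a single column and $\mathcal T_1$ a single row. Obtain $\mathcal T_{t+1}$ by attaching $a_t$ copies of $\mathcal T_t$ to the root of $\mathcal T_{t-1}$, through stage-$t$ edges. A line deleted at stage $t$ is the root of a copy of $\mathcal T_t$, and the whole forest consists of $r_N$ copies of $\mathcal T_{N+1}$. Hence the Euclidean array is unique up to permutations of rows and columns.

The number $b_t$ of columns in $\mathcal T_t$ satisfies $b_0=1$, $b_1=0$, and $b_{t+1}=b_{t-1}+a_tb_t$. It is nondecreasing for $t\ge1$, and induction gives
$$b_{t+1}s_t+b_ts_{t+1}=1\qquad(0\le t\le N).\tag{5}$$

### B. Structure of Concentrated Arrays

The next proposition strengthens the leaf property in [9]. It also holds with rows and columns exchanged.

**Proposition 6.** *In a concentrated array, suppose that column $j$ has sum $d$, at least two positive entries, and a largest entry $x_{ij}$. Then every other positive entry of row $i$ is at least $d$.*

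*Proof.* Write $a=x_{ij}$, and suppose that $0<y=x_{ik}<d$ for some $k\ne j$. Put $\tau=\min(y,d-a)$. In row $i$, move mass $\tau$ from column $k$ to column $j$. In the other rows, move total mass $\tau$ from column $j$ to column $k$, cutting at most one entry in two. The line sums are preserved. We may count the pieces arriving in column $k$ as separate entries, since merging them with existing entries only increases the sum of $q$th powers.

If $\tau=d-a$, nothing is cut, and $(a,y)$ becomes $(d,a+y-d)$. This is a strict gain, because $d>\max(a,y)$. If $\tau=y<d-a$, row $i$ gains $\psi(a,y)$. The cut, if any, leaves $w<a$ behind and moves $w'\le y$, so it loses $\psi(w,w')<\psi(a,y)$. In both cases the array was not concentrated. ∎

Write $\sigma_\ell$ for the sum of line $\ell$. An array is *balanced* if $\sigma_\ell-\sigma_{\ell'}<w$ whenever $\ell,\ell'$ are parallel and $w$ is a positive entry of $\ell$.

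**Proposition 7.** *Let a nonzero array be concentrated and balanced, with at least as many rows as columns. Then each column contains a positive entry that is the only positive entry of its row.*

*Proof.* Balance excludes zero lines. Call a positive entry isolated if it is alone in both its row and its column. If all positive entries are isolated, we are done. Otherwise, let $z$ be the largest nonisolated entry.

Suppose that $z$ shares its column with another positive entry. Balance, applied to that other entry, shows that every column sum exceeds $z$. Take any column and a largest entry $a$ in it. If $a$ is alone in the column, then $a>z$, so $a$ is isolated. Otherwise, by Proposition 6, another positive entry in the row of $a$ would exceed $z$, which is impossible. The conclusion therefore holds. Moreover, there are strictly more rows than columns, since the column of $z$ meets a second row.

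If $z$ instead shares its row with another positive entry, the transposed argument gives strictly more columns than rows, contrary to the assumption. ∎

**Corollary 8.** *For $q>1$, the Euclidean arrays are exactly the maximizers of $\sum x_{ij}^q$ among nonnegative arrays with row sums $1$ and column sums $\rho$.*

*Proof.* Take a maximizer. Its parallel lines have equal sums, so it is balanced. Proposition 7 pairs each heavy line with a light line that has no other positive entry. After these light lines are deleted, parallel lines again have equal sums. Repeating this step carries out Definition 5. ∎

## V. Extrema of the JTqD for Equal Weights

### A. The Maximum

Define
$$G_q(\rho)=\sum_{t=1}^Na_t\big(s_t^2-s_t^{q+1}\big).$$
The first term vanishes, so $G_q$ depends only on the fractional part of $\rho$. It is positive unless $\rho$ is an integer.

**Proposition 9.** *For $q>2$ and $m>n$, there is $\theta\in[0,1]$ such that*
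$$M_q(U_m,n)=S_q(U_n)-\frac{n}{(q-1)m^q}\Big[G_q(\rho)-\theta\rho^{2-q}\Big].$$

*Proof.* The sum of the $q$th powers of the entries of a Euclidean array is $W=n\sum_ta_ts_t^{q+1}$. Its total mass is $m=n\sum_ta_ts_t^2$. Thus $m-W=nG_q(\rho)$ and $\min F\le n\rho^q-W$.

For any array with unit row sums, put $\delta_j=(L_j-\rho)_+$. Moving total mass $\sum_j\delta_j$ within rows makes all column sums equal to $\rho$. The entries are at most $1$, so Corollary 8 gives
$$\sum_{i,j}x_{ij}^q\le W+q\sum_j\delta_j.$$
Convexity and Taylor's formula at $\rho$ give
$$\sum_jL_j^q\ge n\rho^q+\frac{q(q-1)}2\rho^{q-2}\sum_j\delta_j^2.$$
Subtracting, and minimizing over each $\delta_j$, we obtain
$$F(x)\ge n\rho^q-W-\frac{q}{2(q-1)}\,n\rho^{2-q}\ge n\rho^q-W-n\rho^{2-q}.$$
The result follows from (4). ∎

For example, fix $n$ and let $m\to\infty$ in a nonzero residue class modulo $n$. The best degenerate distributions, which form groups as equal as possible, fall short of $S_q(U_n)$ by order $m^{-2}$. The true maximum falls short by order $m^{-q}$.

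### B. The Maximizer for $q>3$

Proposition 9 does not locate the small entries of a maximizer. The entry $s_N$ can be as small as $1/n$, and its contribution is then hidden by the error term when $n$ is large. The next result controls all entries at once.

**Proposition 10.** *Let $q>3$ and $\rho=m/n>1$, and suppose that*
$$\varepsilon:=\frac{2^q(\rho-1)^{2-q}}{1-2^{3-q}}\le\frac12.$$
*Then the maximizer of $T_q^{U_m}$ is unique up to permutations of the distributions and of the letters. For a Euclidean array $e$, it satisfies*
$$(1-\varepsilon)\,e_{ij}\le p_{ij}\le\frac{e_{ij}}{1-\varepsilon}\qquad\text{for all }i,j.\tag{6}$$
*In particular, it has exactly the support of $e$.*

For $q=4$, the hypothesis is $m\ge9n$.

*Proof.* Let $x$ be optimal. We dismantle it by Proposition 7, using the first-order conditions to keep each submatrix balanced.

*First-order conditions.* There are multipliers $\lambda_i$ with $L_j^{q-1}-x_{ij}^{q-1}\ge\lambda_i$, with equality when $x_{ij}>0$. Choose $\mu$ between $\max_i\lambda_i$ and $\min_jL_j^{q-1}$. Give row $i$ the potential $\mu-\lambda_i$ and column $j$ the potential $L_j^{q-1}-\mu$. These potentials $v_\ell$ are nonnegative, and a positive entry $w$ at the crossing of lines $\ell$ and $k$ satisfies
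$$v_\ell+v_k=w^{q-1}.\tag{7}$$
Hence $|L_j^{q-1}-L_{j'}^{q-1}|\le1$, so $|L_j-L_{j'}|\le1$ and
$$\rho-1\le L_j\le\rho+1.\tag{8}$$
So far we have used only $q\ge2$.

Say that a family of parallel lines in a submatrix has *slope* $c$ if
$$\sigma_\ell-\sigma_{\ell'}\le c\,(v_\ell-v_{\ell'})_+$$
for all its members, with sums taken in the submatrix. In the full array, the rows have slope $0$. By (8), the columns have slope $\kappa:=(\rho-1)^{2-q}/(q-1)$.

*The induction hypothesis.* Put
$$\varepsilon_t=2^{q-1}(\rho-1)^{2-q}s_t^{q-3},\qquad P_t=\prod_{1\le u<t}(1-\varepsilon_u)^{-1}.$$
Since $q>3$ and $s_{t+2}\le s_t/2$, we have $\sum_t\varepsilon_t\le\varepsilon$. Thus $P_t\le(1-\varepsilon)^{-1}\le2$. We show that $x$ can be dismantled as in Definition 5, with each line having a single positive entry in the current submatrix when it is deleted, so that at the start of stage $t$:

(a) the light lines have slope $\kappa P_tb_t$, and the heavy lines have slope $\kappa P_tb_{t-1}$;

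(b) every light line has sum in $[s_t/P_t,\;P_ts_t]$.

Both statements hold for $t=1$. Assume them for $t$. By (b), all remaining entries are at most $2s_t$. By (5), every $c\le2\kappa b_{t+1}$ satisfies
$$(q-1)\,c\,(2s_t)^{q-2}\le\varepsilon_t.\tag{9}$$
If a family has such a slope and $w$ is a remaining positive entry of $\ell$, then $v_\ell\le w^{q-1}$ by (7). Therefore
$$\sigma_\ell-\sigma_{\ell'}\le c\,w^{q-1}\le\varepsilon_tw.\tag{10}$$

*One round.* We claim that, after $h\le a_t$ rounds, the heavy lines have slope $\kappa P_{t+1}(b_{t-1}+hb_t)$. This holds for $h=0$. Suppose that it holds for some $h<a_t$. The sums of the surviving light lines have not changed, so both families have slope at most $2\kappa b_{t+1}$. By (10), the submatrix is balanced. Proposition 7 then pairs each heavy line with a light line that has no other positive entry.

Let $w,w'$ be the entries selected in heavy lines $\ell,\ell'$. They are the sums of two light lines, whose potentials are $w^{q-1}-v_\ell$ and $(w')^{q-1}-v_{\ell'}$. If $w'>w$, then (a) and (9) give
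$$\begin{aligned}w'-w&\le\kappa P_tb_t\big((w')^{q-1}-w^{q-1}+v_\ell-v_{\ell'}\big)_+\\&\le\varepsilon_t(w'-w)+\kappa P_tb_t\,(v_\ell-v_{\ell'})_+.\end{aligned}$$
Thus, whatever the order of $w$ and $w'$,
$$w'-w\le\kappa P_{t+1}b_t\,(v_\ell-v_{\ell'})_+.\tag{11}$$
Deleting the paired light lines adds $w'-w$ to $\sigma_\ell-\sigma_{\ell'}$. This proves the claim for $h+1$.

*The end of a stage.* If $t=N$, no entries remain after $a_t$ rounds. Otherwise, the claim gives (a) for $t+1$. The remaining mass lies in $r_{t+1}$ old light lines, each of which satisfies (b). So the mean sum of the $r_t$ new light lines lies in $[s_{t+1}/P_t,\;P_ts_{t+1}]$. By (10), their extreme sums satisfy $\sigma_{\min}\ge(1-\varepsilon_t)\sigma_{\max}$. This gives (b) for $t+1$ and completes the induction. Each stage-$t$ entry is the sum of a light line, so (b) implies (6).

*Uniqueness.* Let $x'$ be another optimal array, relabeled to have the same rooted forest and stage positions as $x$. Define its potentials with the same $\mu$. Once the forest and the bounds $2s_t$ are known, the derivations of (a) and (11) use only (7) and the initial slopes, and not the signs of the potentials. They therefore remain valid when $\ell$ is a line of one array and $\ell'$ is the same line of the other.

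Take a line that is a root, or whose entry towards its parent is the same in both arrays. By symmetry, suppose that its potential in $x$ is at least its potential in $x'$. Its full sum in $x$ is then at least its full sum in $x'$. By (11), each entry towards a child is at most as large in $x$ as in $x'$. These entries must therefore all agree. Descending from the roots gives $x=x'$. ∎

### C. Sharpness of the Threshold $q=3$

For $2<q\le3$, a maximizer cannot follow the Euclidean array through many stages with small quotients.

**Proposition 11.** *Let $2<q\le3$, $m>n$, and $K\ge1$. If a maximizer of $T_q^{U_m}$ satisfies $p_{ij}\ge e_{ij}/K$ for all $i,j$, where $e$ is a Euclidean array, then*
$$\sum_{t=2}^N\frac1{a_t}\le18K(\rho+1)^{q-2}.\tag{12}$$

*Proof.* We may assume $N\ge2$, so that $a_N\ge2$. Each root of the forest of $e$ has $a_N$ subtrees $\mathcal T_N$. Give $\lfloor a_N/2\rfloor$ of them the sign $+1$, and equally many the sign $-1$.

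Define an array $h$ as follows. Suppose that a line lies in a subtree of sign $\eta$ and was deleted at stage $t$. On the edge to its parent, put $\eta b_t$ if the line is a column and $-\eta b_t$ if it is a row. Put zero elsewhere. Since $b_t$ counts the columns of $\mathcal T_t$, a row in a signed subtree sums to $0$, and a column in it sums to $\eta$. At each root the signs cancel.

Thus $h$ has zero row sums and is supported on positive entries of the maximizer $x$. The second derivative of $F$ in the direction $h$ must be nonnegative. Together with (8), this gives
$$\sum_{i,j}x_{ij}^{q-2}h_{ij}^2\le\sum_jL_j^{q-2}\Big(\sum_ih_{ij}\Big)^2\le n(\rho+1)^{q-2}.\tag{13}$$

Each component consists of one copy of $\mathcal T_{N-1}$ and $a_N$ copies of $\mathcal T_N$, and $\mathcal T_N$ contains a copy of $\mathcal T_{N-1}$. So the signed subtrees, with their edges to the roots, contain at least a fraction $2\lfloor a_N/2\rfloor/(a_N+1)\ge1/2$ of the $na_ts_t$ positions of stage $t$. At these positions,
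$$x_{ij}^{q-2}\ge(s_t/K)^{q-2}\ge s_t/K.$$
For $t\ge2$, identity (5) gives
$$1=b_ts_{t-1}+b_{t-1}s_t\le(a_t+2)\,b_ts_t\le3a_tb_ts_t.$$
The left-hand side of (13) is therefore at least
$$\frac n{2K}\sum_{t=2}^Na_t(b_ts_t)^2\ge\frac n{18K}\sum_{t=2}^N\frac1{a_t},$$
which proves (12). ∎

**Corollary 12.** *Fix $q\in(2,3]$, $K\ge1$, and an integer $k\ge1$. Let $m=kn+r$ with $0<r<n$. No maximizer of $T_q^{U_m}$ is entrywise within a factor $K$ of a Euclidean array if $r$ and $n$ are sufficiently large consecutive Fibonacci numbers. As $n\to\infty$, the same holds for all but $o(n)$ values of $r$.*

*Proof.* The right-hand side of (12) is at most $R=18K(k+2)^{q-2}$. For Fibonacci numbers, $a_2=\dots=a_{N-1}=1$ and $N\to\infty$, so (12) fails.

In general, $a_2,\dots,a_N$ are the partial quotients of $r/n$. Almost every real number has infinitely many partial quotients equal to $1$ [14]. So the open continued-fraction intervals whose prescribed quotients have reciprocal sum above $R$ cover almost all of $(0,1)$. For any $\delta>0$, finitely many of them cover a set of measure at least $1-\delta$. This set contains at least $(1-\delta)n-O(1)$ of the fractions $r/n$, and (12) fails for each of them. ∎

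## VI. Conclusion

With fewer letters than distributions, the maximization of the JTqD has two thresholds. Above $q=2$, degenerate distributions can be suboptimal, and $q/(2^q-2)$ is the best constant in the improved bound (3). For equal weights and large $m/n$, the Euclidean algorithm gives the maximum, up to an explicit error, for every $q>2$. Among these indices, it describes the maximizer entrywise and uniformly in $n$ exactly when $q>3$. We have not determined the support of the maximizer for $2<q\le3$, or for $m/n$ below the range of Proposition 10.

## Appendix

We prove that, for $q\ge2$ and $y,z\ge0$ with $L=y+z>0$,
$$\frac yL\,\psi(z,L)\le C_q\,\psi(z,y).\tag{14}$$
By homogeneity, take $L=1$. The cases $y=0$ and $z=0$ are trivial. Let $U,V$ be independent and uniform on $[0,1]$. Integrating twice gives $\psi(a,b)=q(q-1)\,ab\,E[(aU+bV)^{q-2}]$. So (14) reads $f(z)\le C_q\,g(z)$, where
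$$f(z)=q(q-1)E[(zU+V)^{q-2}],\qquad g(z)=q(q-1)E[(zU+(1-z)V)^{q-2}].$$
The function $f$ is nondecreasing, with $f(1)=2^q-2$. The function $g$ is symmetric about $1/2$, with $g(0)=g(1)=q$.

If $2\le q\le3$, then $g$ is concave. Hence $g\ge q$, and (14) follows.

If $q\ge3$, then $g$ is convex, hence nonincreasing on $[0,1/2]$. It therefore suffices to treat $z\ge1/2$. Put $w=(1+z)/2=1-y/2$. By convexity of the $q$th power, $\psi(z,1)\le\psi(w,w)=(2^q-2)w^q$. By Jensen's inequality,
$$1-z^q=q\int_z^1t^{q-1}\,dt\ge qyw^{q-1}=qyw^q+\frac{qw}2\,y^2w^{q-2}\ge qyw^q+y^q,$$
where the last step uses $qw/2\ge9/8$ and $w\ge y$. Thus $\psi(z,y)\ge qyw^q\ge y\,\psi(z,1)/C_q$, which is (14). ∎
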